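\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\title{Minimax-Optimal Assignment of Prediction Tasks\\ under Hard Capacity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case cost of assigning $T$ prediction tasks to $A$ agents whose workloads must follow prescribed shares $\alpha_1\ge\dots\ge\alpha_A$. For an arbitrary hard constraint on the assignment sequence, we show that one system of shadow prices, independent of the task distribution, is exactly minimax optimal when expertise is known. Suppose next that agent $a$ must always be within $B_a\ge1$ tasks of its share, and that expertise is drawn from a prior of entropy at most $H$, where $H\ge\log\min\{T,1/\alpha_A\}$. Up to absolute constants, the minimax regret is then
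\[
T\sum_{a=1}^A\frac{\alpha_a(1-\alpha_a)}{B_a}
\;+\;\min_{1\le k\le A}\Big\{\sqrt{(k-1)TH}+T\sum_{a>k}\alpha_a\Big\}.
\]
For a common tolerance $B$, the guarantee of Wu, Kher and Smyth is of order $A^2T/B+\sqrt{ATH}$ and needs $B$ of order at least $A^2$.
\end{abstract}

\noindent\textbf{Keywords:} Task assignment; Capacity constraints; Minimax regret

\section{Introduction}

A clinic that divides its cases among several specialists and an AI model has two aims. Each case should go to an agent likely to get it right, and each agent should receive an agreed share of the work. Meeting the shares only in the long run is often not enough. A specialist may accept being a few cases above or below target, while the model can absorb far larger swings. It is therefore natural to ask how much accuracy a given {\bf workload tolerance} costs, and whether that cost grows with the size of the team.

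\citet{wu2026} formulated task assignment with capacities $\alpha_1,\dots,\alpha_A$ as a contextual bandit problem. Their Theorem~4 says that, when capacities hold in expectation, an optimal policy maximizes expected reward minus a constant shadow price. Their online policy replaces the prices by $\eta$ times a virtual queue. The finite-time theorem in their Appendix~G bounds its regret by $\eta T$ plus a learning term, which is $O(\sqrt{ATH})$ for a prior of entropy $H$. It also shows that each workload is at most $C_\eta=A(1+1/\eta)+2$ tasks above target and at most $(A-1)C_\eta$ below. To certify a two-sided tolerance $B$, this analysis pays order $A^2T/B$ in regret, and it certifies no $B\le(A-1)(A+2)$.

We sharpen these results in two respects. First, we extend the shadow-price characterization from constraints in expectation to arbitrary constraints on the realized assignments. Second, we replace both terms of the regret bound by their optimal values. Our contributions are as follows:
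\begin{itemize}
\item For every hard workload rule, we find the exact minimax regret under known expertise, and shadow prices that attain it without reference to the task distribution (Theorem~\ref{thm:exact}).
\item For arbitrary capacities and tolerances $B_a\ge1$, we give explicit prices with regret at most $50\,T\sum_a\alpha_a(1-\alpha_a)/B_a$, and a lower bound of the same order for long horizons (Theorem~\ref{thm:tol}). A common tolerance thus costs $O(T/B)$ for any number of agents. No tuning of the queue policy achieves this (Proposition~\ref{prop:queue}).
\item We determine the cost of learning for every capacity vector, with no logarithmic gap, and show that it adds to the cost of the constraint (Theorem~\ref{thm:learn} and Corollary~\ref{cor:main}).
\end{itemize}

\section{Optimal Assignment Policies under Hard Constraints}

We first treat known expertise, which isolates the cost of the constraints. Section~\ref{sec:learn} adds learning.

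\subsection{Tasks, Schedules, and Regret}

There are $A\ge2$ agents, indexed by $[A]=\{1,\dots,A\}$, with capacities $\alpha_1\ge\dots\ge\alpha_A>0$ that sum to one. In particular $\alpha_a\le1/2$ for $a\ge2$. Write $\sigma_a^2=\alpha_a(1-\alpha_a)$. Contexts $x_1,\dots,x_T$ are i.i.d.\ with law $P_X$. After seeing $x_t$, the policy selects an agent $a_t$ and observes a reward $r_t\in[0,1]$ with conditional mean $\mu_{a_t}(x_t)$. We write $\cF_t$ for the history through round $t$. Logarithms are natural.

The benchmark is that of \citet{wu2026}. Let $\mu^\star$ be the supremum of $\E\sum_aP_\phi(a\mid x)\mu_a(x)$ over randomized assignment maps $\phi$ with $\E P_\phi(a\mid x)=\alpha_a$ for all $a$. The {\bf regret} is
\[
R_T=\E\sum_{t=1}^T\big(\mu^\star-\mu_{a_t}(x_t)\big).
\]
Let $N_{t,a}$ count the assignments to $a$ in the first $t$ rounds, and let $z_{t,a}=N_{t,a}-\alpha_at$.

\begin{definition}[Workload Rule]
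A {\bf workload rule} is a nonempty set $\cS\subseteq[A]^T$. A policy {\bf obeys} $\cS$ if its schedule $(a_1,\dots,a_T)$ lies in $\cS$ with probability one. The rule with {\bf tolerances} $B_1,\dots,B_A\ge1$, denoted $\cS_B$, consists of the schedules with $|z_{t,a}|\le B_a$ for all $t\le T$ and all $a$.
\end{definition}

Other examples are monthly quotas, shift rosters, and limits on consecutive assignments.

\subsection{Optimal Policies for General Workload Rules}

One instance plays a special role. In the {\bf specialist instance}, the context is an element of $[A]$ with law $\alpha$, and $\mu_a(x)=\one\{x=a\}$. Here $\mu^\star=1$, and the regret is the expected number of rounds with $a_t\ne x_t$. Let $V(\cS)$ be the smallest regret on this instance among policies that obey $\cS$.\footnote{Our hard instances have finitely many contexts. Each can be realized with $x$ uniform on $[0,1]$ by cutting the interval into pieces. The position within a piece only supplies independent randomness.}

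\begin{definition}[Price System]
A {\bf price system} for $\cS$ with {\bf overhead} $v$ specifies, as functions of $(a_1,\dots,a_{t-1})$, a nonempty set $\cA_t$ of {\bf available} agents and prices $\lambda_{t,1},\dots,\lambda_{t,A}$. Along every schedule with $a_t\in\cA_t$ for all $t$, it must satisfy:
\begin{enumerate}
\item[(P1)] $\sum_a\alpha_a\lambda_{t,a}\le0$ for all $t$;
\item[(P2)] $\lambda_{t,a}\ge1+\min_{b\in\cA_t}\lambda_{t,b}$ for all $t$ and $a\notin\cA_t$;
\item[(P3)] the schedule lies in $\cS$, and $\sum_t\lambda_{t,a_t}\ge-v$.
\end{enumerate}
\end{definition}

By (P2), the adjusted reward $\mu_a(x)-\lambda_{t,a}$ always has an available maximizer. As in \citet{wu2026}, we measure errors in maximizing it by the {\bf penalized regret}
\[
\tilde R_T=\E\sum_{t=1}^T\Big[\max_a\{\mu_a(x_t)-\lambda_{t,a}\}-\{\mu_{a_t}(x_t)-\lambda_{t,a_t}\}\Big].
\]

\begin{theorem}[General Form of the Minimax Policy]\label{thm:exact}
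Let $\cS$ be any workload rule.
\begin{enumerate}
\item[(a)] Under a price system with overhead $v$, every policy that selects available agents obeys $\cS$ and has $R_T\le v+\tilde R_T$ on every instance.
\item[(b)] The least overhead of a price system for $\cS$ is exactly $V(\cS)$.
\end{enumerate}
Hence there are prices, depending only on $\alpha$, $\cS$ and past assignments, for which the policy
\[
a_t\in\arg\max_{a\in\cA_t}\{\mu_a(x_t)-\lambda_{t,a}\}
\]
has regret at most $V(\cS)$ for every $P_X$ and $\mu$. No policy obeying $\cS$ has smaller worst-case regret, even if it knows $P_X$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The theorem says that the specialist instance is the hardest one for every rule, and that its optimal prices can be reused on all other instances.

\subsection{Optimal Policies with Agent-Specific Tolerances}\label{sec:tol}

The optimal prices come from a dynamic program that can be exponentially large. For tolerances we give an explicit substitute, which also determines the order of $V$.

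\begin{theorem}[Cost of Workload Tolerances]\label{thm:tol}
For all capacities, all $T\ge1$ and all $B_1,\dots,B_A\ge1$,
\[
\sum_{a}\frac{[\sigma_a^2T-B_a^2]_+}{4B_a+2}\ \le\ V(\cS_B)\ \le\ 50\,T\sum_a\frac{\sigma_a^2}{B_a}.
\]
The upper bound is the overhead of an explicit price system that uses $O(A)$ arithmetic operations per round, after polynomial-time preprocessing. If all $B_a\ge10$, the system does not depend on $T$.
\end{theorem}

The proof is in Appendix~\ref{app:tol}. The difficulty comes from unequal capacities. Deviations sum to zero, so many small agents, each slightly ahead of target, can force a large agent far behind. Their surplus cannot be taken back, and it drains slowly. We therefore limit the joint surplus of the slow agents on every time scale.

\paragraph{Tiered prices.}
Take parameters $b_a\ge1$; when all $B_a\ge10$ we use $b_a=B_a/10$. Define time scales
\[
\tau_a=b_a/\alpha_a\quad(a\ge2),\qquad \tau_1=\min\{b_1/\sigma_1^2,\tau_2,\dots,\tau_A\}.
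\]
Let $h_a$ be the least power of two with $h_a\ge\tau_a$, and let $d_1<\dots<d_m$ be the distinct values of $h_a$, so that $d_1=h_1$. The $i$-th {\bf team} is $U_i=\{a:h_a\ge d_i\}$. Its {\bf members} are the singletons $\{a\}$ with $h_a=d_i$ and, if $i<m$, the whole team $U_{i+1}$. For a set $S$ of agents, let $\alpha_S$ be its total capacity, $N_S$ its current total count, and $\kappa_S=N_S/\alpha_S$ its {\bf clock}.

A member $w$ of $U_i$ has local price $(\kappa_w-\kappa_{U_i})/d_i$. It is {\bf eligible} if $\kappa_w$ exceeds the smallest clock of a member of $U_i$ by at most $d_i$. An agent is available if, in each team that contains it, the member containing it is eligible. Its price is then the sum of the local prices of those members. An unavailable agent is priced at one plus the lowest available price.

\paragraph{Two agents and equal capacities.}
In two basic cases the leading constant can be identified.

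\begin{proposition}[Sharp Constants]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For two agents with common tolerance $B>1$,
\[
\frac{\alpha_1\alpha_2T-B^2}{2B+1}\le V(\cS_B)\le\frac{\alpha_1\alpha_2T+1/4}{2B-2}.
\]
\item[(b)] Let $\alpha_a=1/A$, and let $\cS$ require that no two counts ever differ by more than an integer $D\ge1$. Then
\[
\frac{(1-1/A)T}{2D}-\frac{AD}{8}\le V(\cS)\le\frac{(1-1/A)T}{2D}.
\]
\end{enumerate}
\end{proposition}

The queue policy of \citet{wu2026} starts from $Q_a=0$, maximizes $\mu_a(x_t)-\eta Q_a$, and updates $Q_a\leftarrow[Q_a+\one\{a_t=a\}-\alpha_a]_+$. A better analysis would not free it of dependence on $A$.

\begin{proposition}[Suboptimality of the Queue Policy]\label{prop:queue}
Let $\alpha_a=1/A$ and $\eta>0$. Suppose the queue policy, given the true rewards, keeps $|z_{t,a}|\le B$ for all $t$ and $a$ on every instance. Then on the specialist instance
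\[
\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{1-1/A}{4+2B/(A-1)} .
\]
\end{proposition}

This exceeds the optimal rate by a factor of order $\min\{A,B\}$. Both propositions are proved in Appendix~\ref{app:special}.

\section{Online Learning under Hard Constraints}\label{sec:learn}

We now let $\mu_a(x)=\mu_a(x;\theta^\star)$, where the model family is known and $\theta^\star$ is drawn from a known prior $\pi$ on a countable set. The prior has entropy at most $H>0$. The benchmark $\mu^\star$ depends on $\theta^\star$, and $R_T$ is averaged over the prior. The cost of learning turns out to be
\begin{equation}\label{eq:L}
L_T(H)=\min_{1\le k\le A}\Big\{\sqrt{(k-1)TH}+T\sum_{a>k}\alpha_a\Big\}.
\end{equation}
The minimizer is the number of agents whose expertise is worth learning.

\subsection{Reward Modeling and Exploration}\label{sec:alg}

Fix a price system and let $k$ attain the minimum in \eqref{eq:L}. If $k=1$, select an available maximizer of $\one\{a=1\}-\lambda_{t,a}$. If $k\ge2$, treat the remaining agents as having reward zero: put $\mu'_a=\mu_a\one\{a\le k\}$ and $r'_t=r_t\one\{a_t\le k\}$. Let $K=k+1$ and $\gamma=\sqrt{2KT/H}$. Each round applies inverse-gap weighting \citep{abe1999,foster2020} to adjusted rewards:
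\begin{enumerate}
\item Let $\hat\mu_{t,a}$ be the average of $\mu'_a(x_t;\theta)$ under weights proportional to
\[
\pi(\theta)\exp\Big(-\tfrac12\sum_{u<t}\big(\mu'_{a_u}(x_u;\theta)-r'_u\big)^2\Big).
\]
\item The candidates are the available agents $a\le k$, together with one cheapest available agent $a>k$ if there is one. Let $\hat a$ be a candidate with the highest score $\hat\mu_{t,a}-\lambda_{t,a}$, and let $\Delta_a\ge0$ be the amount by which candidate $a$ falls short of that score.
\item Select each candidate $a\ne\hat a$ with probability $1/(K+\gamma\Delta_a)$, and $\hat a$ otherwise.
\end{enumerate}

\subsection{Minimax Regret}

\begin{theorem}[Finite-Time Guarantees with Learning]\label{thm:learn}
Fix any capacities and any workload rule $\cS$.
\begin{enumerate}
\item[(a)] \emph{(Upper bound)} With a price system of overhead $v$, the policy above obeys $\cS$ and has $R_T\le v+5L_T(H)$ for every $P_X$. If $\pi$ is uniform, the bound holds for each value of $\theta^\star$.
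\item[(b)] \emph{(Lower bound)} There is an absolute constant $c>0$ such that, if $T\ge2$ and $H\ge\log\min\{T,1/\alpha_A\}$, then some instance with binary rewards and prior entropy at most $H$ forces $R_T\ge cL_T(H)$. This holds for all policies, including those that know $P_X$ and ignore $\cS$.
\end{enumerate}
\end{theorem}

See Appendices~\ref{app:upper} and~\ref{app:lower} for the proofs. Let $\mathfrak R_T(\cS,H)$ be the supremum, over instances with prior entropy at most $H$, of the best regret of a policy obeying $\cS$. The next result holds whether or not the policy is told $P_X$.

\begin{corollary}[Minimax Regret]\label{cor:main}
Let $T\ge2$ and $H\ge\log\min\{T,1/\alpha_A\}$. Up to absolute constants, $\mathfrak R_T(\cS,H)\asymp V(\cS)+L_T(H)$ for every workload rule, and for all tolerances $B_a\ge1$,
\[
\mathfrak R_T(\cS_B,H)\asymp T\sum_a\frac{\sigma_a^2}{B_a}+L_T(H).
\]
\end{corollary}

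With equal capacities, a common tolerance $B$ and $T\ge AH$, the rate is $T/B+\sqrt{ATH}$. A tolerance of order $\sqrt{T/(AH)}$ is therefore necessary and sufficient for regret $O(\sqrt{ATH})$. For that regret, \citet{wu2026} state a deviation of order $\sqrt{AT}$, which is larger by a factor $A\sqrt H$. Unequal capacities can also make learning cheaper. If $\alpha_a\propto a^{-2}$, then $L_T(H)=O(T^{2/3}H^{1/3})$ however many agents there are.

\section{Related Work}

The closest work is \citet{wu2026}. We use their model, their benchmark, and their split of the regret into an overhead and a penalized regret. The static price characterization is a form of duality for semi-discrete optimal transport \citep{aurenhammer1998}.

In {\bf queue-based control}, the drift-plus-penalty method gives a loss inversely proportional to the backlog \citep{neely2010}, and our quadratic potentials descend from it. Finite buffers are treated by \citet{supit2015} and \citet{kanoria2024}, and faster rates hold under conditions on the dual function \citep{huang2011}. The constants in these results depend on the network or the instance. Theorem~\ref{thm:tol} gives the optimal worst-case dependence on every capacity and tolerance in the assignment problem.

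Several tools come from {\bf sequential prediction and scheduling}. Reading a minimax strategy off a backward recursion goes back to \citet{cover1965}. Reductions from allocation to a problem that ignores values appear in the magician's problem of \citet{alaei2014} and in quota mechanisms \citep{jackson2007}. For two equal agents, overriding a random assignment at a boundary is the big stick design of \citet{soares1983}. Virtual clocks, hierarchies and grouping rates by powers of two are familiar in fair queueing \citep{bennett1997,ramabhadran2003}. Schedules with deviation at most one are classical \citep{tijdeman1980}, and our flow rounding is close to that of \citet{golz2022}.

For {\bf contextual bandits with general constraints}, \citet{slivkins2024} combine Lagrangian prices with inverse-gap weighting. They, \citet{guo2025} and \citet{benyahmed2026} obtain regret and violation $\tilde O(\sqrt T)$, and the last also obtains logarithmic regret on non-degenerate instances. These methods allow unknown costs, but they do not enforce a chosen tolerance on every sample path.

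Among {\bf lower bounds for bandits with $M$ models or experts}, \citet{agarwal2012} and \citet{seldin2016} prove the order $\sqrt{AT\log M/\log A}$. \citet{ito2024} uses random advice to obtain $\sqrt{AT\log(M/A)}$ for learners that commit before seeing the advice. \citet{chase2025} remove that restriction with an adaptive adversary, and conjecture that an oblivious one suffices. We also use random advice, but we need i.i.d.\ contexts, unrestricted learners and arbitrary capacities. For equal capacities, Lemma~\ref{lem:hard} gives the conjectured oblivious bound in the range $M\ge(15A)^8$.

\section{Discussion and Conclusion}

Our results have several {\bf limitations}. They concern the worst case, and particular instances can be much easier. The absolute constants are not optimized. We do not claim that $L_T(H)$ is tight below the entropy threshold of Theorem~\ref{thm:learn}(b), or for a specific family such as logistic models. The learning policy keeps a weight for every model, although Theorem~\ref{thm:exact}(a) lets any other learner use the same prices. {\bf Future work} could find the capacity-dependent rates of parametric families and test tiered prices on real workflows.

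In summary, the worst-case regret of capacity-constrained assignment is the sum of two separate costs. One is the number of online corrections needed to make a random schedule acceptable. The other is the cost of learning about the agents with the largest shares. For a common tolerance $B$, the first is $O(T/B)$ for teams of any size.

\appendix

\section{Minimax Policy for General Workload Rules}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(a)} The policy obeys $\cS$ by (P3). Condition on $\cF_{t-1}$, which fixes the prices and leaves $x_t$ with law $P_X$. For any $\phi$ that meets the capacities, (P1) gives
\[
\E_x\sum_aP_\phi(a\mid x)\mu_a(x)
=\E_x\sum_aP_\phi(a\mid x)\big(\mu_a(x)-\lambda_{t,a}\big)+\sum_a\alpha_a\lambda_{t,a}
\le\E_x\max_a\{\mu_a(x)-\lambda_{t,a}\}.
\]
So $\mu^\star$ is at most the right side. Summing over $t$ and using (P3),
\[
R_T\le\tilde R_T-\E\sum_t\lambda_{t,a_t}\le\tilde R_T+v .
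\]

\emph{(b)} Applying (a) to the specialist instance, with exact maximization, shows that every overhead is at least $V(\cS)$. For the converse, define $J$ on sequences $u$ of length at most $T$. At length $T$, let $J(u)=0$ if $u\in\cS$ and $J(u)=\infty$ otherwise. For shorter $u$, let
\[
m(u)=\min_bJ(ub),\qquad J(u)=\sum_a\alpha_a\min\{J(ua),\,1+m(u)\}.
\]
Since $\min\{J(ua),1+m(u)\}=\min_b\{\one\{b\ne a\}+J(ub)\}$, this is the Bellman recursion of the specialist instance. Thus $J(\emptyset)=V(\cS)$, and $J(u)$ is finite exactly when $u$ extends to a schedule in $\cS$.

After a prefix $u$ with $J(u)<\infty$, set
\[
\cA_t=\{a:J(ua)\le1+m(u)\},\qquad
\lambda_{t,a}=\min\{J(ua),1+m(u)\}-J(u).
\]
Then $\cA_t$ is nonempty, and (P1) and (P2) hold with equality. An available choice keeps $J$ finite and has price $J(ua)-J(u)$. Hence the schedule lies in $\cS$, and its prices telescope to $-V(\cS)$.
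\end{proof}

\section{Cost of Workload Tolerances}\label{app:tol}

\subsection{Analysis of Tiered Prices}

\begin{lemma}\label{lem:tier}
The tiered prices of Section~\ref{sec:tol} have $\cA_t\ne\emptyset$ and satisfy (P1) and (P2). After any $n$ available choices,
\[
|z_{n,a}|\le8b_a+1\quad\text{for all }a,\qquad
\sum_{t=1}^n\lambda_{t,a_t}\ge-5n\Gamma,\quad\text{where }\Gamma=\sum_a\sigma_a^2/b_a .
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (the average price is nonpositive).}
Property (P2) holds by definition. For a team $U$, apply the definitions of availability and price within $U$, ignoring larger teams. Call the resulting prices $\lambda^U_a$ and their minimum $m^U$. Within a singleton member, the agent is available at price $0$. We show, from the smallest team outward, that $U$ has an available agent and that $\sum_{a\in U}\alpha_a\lambda_a^U\le0$. The latter implies $m^U\le0$.

Let $p_w$ be the local prices of the members of $U$. Since $\alpha_U\kappa_U=\sum_w\alpha_w\kappa_w$, we have $\sum_w\alpha_wp_w=0$. A member with the smallest clock is eligible. By induction, $U$ therefore has an available agent, and
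\[
m^U=\min_{w\text{ eligible}}(p_w+m^w)\le\min_wp_w .
\]
If $w$ is eligible, then $\lambda^U_a\le p_w+\lambda^w_a$ for all $a\in w$. This is an equality for available $a$, and otherwise it reads $1+m^U\le p_w+1+m^w$. If $w$ is not eligible, then $\lambda_a^U=1+m^U\le1+\min_{w'}p_{w'}<p_w$ for all $a\in w$. In both cases $\sum_{a\in w}\alpha_a\lambda^U_a\le\alpha_wp_w$. Summing over $w$ completes the induction, and the case $U=U_1$ is (P1).

\smallskip\noindent
\emph{Step 2 (clocks stay close).}
Every agent has $\alpha_ah_a\ge1$; for $a=1$ this uses that $\alpha_1$ is the largest capacity. If $n_i\ge1$ agents have $h_a=d_i$, it follows that
\begin{equation}\label{eq:mass}
1/\alpha_{U_i}\le n_i/\alpha_{U_i}\le d_i .
\end{equation}
Clocks never decrease, and a member advances, by $1/\alpha_w$, only when eligible. So any two members of $U_i$ always satisfy $\kappa_w-\kappa_{w'}\le d_i+1/\alpha_w$. Now $\kappa_w-\kappa_{U_i}=\sum_{w'\ne w}(\alpha_{w'}/\alpha_{U_i})(\kappa_w-\kappa_{w'})$, and this sum has at most $n_i$ terms. Hence
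\begin{equation}\label{eq:clock}
-\Big(1-\frac{\alpha_w}{\alpha_{U_i}}\Big)d_i-\frac{n_i}{\alpha_{U_i}}
\ \le\ \kappa_w-\kappa_{U_i}\ \le\
\Big(1-\frac{\alpha_w}{\alpha_{U_i}}\Big)d_i+\frac1{\alpha_w}.
\end{equation}
Let $h_a=d_i$, and add \eqref{eq:clock} along $U_1\supset\dots\supset U_i\supseteq\{a\}$. Using $\kappa_{U_1}=n$, \eqref{eq:mass} and $d_1+\dots+d_i\le2h_a$, we get
\[
-4h_a\le\kappa_{\{a\}}-n\le4h_a+1/\alpha_a .
\]
For $a\ge2$ we have $\alpha_ah_a\le2b_a$, so $|z_{n,a}|\le8b_a+1$. Agent $1$ is a member of $U_1=[A]$, and $n_1-1\le(1-\alpha_1)d_1$. Thus \eqref{eq:clock} gives $|z_{n,1}|\le2\sigma_1^2h_1+1\le4b_1+1$.

\smallskip\noindent
\emph{Step 3 (the total price).}
Give each singleton $\{a\}$ the weight $\omega_{\{a\}}=1/h_a$, and each team $U_i$ with $i\ge2$ the weight $\omega_{U_i}=1/d_{i-1}-1/d_i>0$. If $U_m$ is a singleton, it appears twice in this list. Then $\sum_{S\ni a}\omega_S=1/d_1$ for every $a$. Regrouping local prices, an available agent in round $t$ has
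\[
\lambda_{t,a}=\sum_{S\ni a}\omega_S\kappa_S-\frac{t-1}{d_1}.
\]
With $N_S$ now denoting counts after $n$ rounds, this yields
\begin{equation}\label{eq:paid}
\sum_{t=1}^n\lambda_{t,a_t}=\sum_S\omega_S\frac{N_S(N_S-1)}{2\alpha_S}-\frac{n(n-1)}{2d_1}.
\end{equation}
For an integer $N\ge0$ and a real $y\ge0$, we have $N(N-1)\ge2Ny-y^2-2y$. Indeed the difference is $(N-1-y)^2+N-1$, which is nonnegative both for $N=0$ and for $N\ge1$. Apply this with $y=\alpha_Sn$. Since $\sum_S\omega_SN_S=n/d_1$ and $\sum_S\omega_S\alpha_S=1/d_1$, the right side of \eqref{eq:paid} is at least
\[
\frac{n}{2d_1}-n\sum_S\omega_S\ \ge\ -n\Big(\sum_{a\ge2}\frac1{h_a}+\frac{3}{2h_1}\Big).
\]
For $a\ge2$ we have $1/h_a\le1/\tau_a\le2\sigma_a^2/b_a$, and also $1/h_1\le1/\tau_1\le2\Gamma$. The bracket is therefore at most $5\Gamma$.
\end{proof}

\subsection{Upper Bound for All Tolerances}

If all $B_a\ge10$, Lemma~\ref{lem:tier} with $b_a=B_a/10$ proves the upper bound in Theorem~\ref{thm:tol}. In general, partition the agents into blocks: the set $F=\{a:B_a\ge10\}$, if nonempty, and a singleton for each other agent. Give the blocks the costs
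\[
c_{\{a\}}=1-\alpha_a\quad(a\notin F),\qquad
c_F=1-\alpha_F+\frac{50}{\alpha_F}\sum_{a\in F}\frac{\sigma_a^2}{B_a}.
\]

\smallskip\noindent
\emph{Step 1 (a calendar of blocks).}
Consider $y_{t,w}\ge0$ with $\sum_wy_{t,w}=1$ and $\lfloor\alpha_wt\rfloor\le\sum_{u\le t}y_{u,w}\le\lceil\alpha_wt\rceil$ for all rounds $t$ and blocks $w$. These are network flows with integer bounds: round $t$ supplies one unit to the nodes $(t,w)$, the arc from $(t,w)$ to $(t+1,w)$ carries the cumulative sum, and the nodes $(T+1,w)$ form the sink. The choice $y_{t,w}=\alpha_w$ is feasible. A minimum-cost flow problem with integer supplies and bounds has an integral optimum. So there is a sequence of blocks $w_1,\dots,w_T$ that keeps every block within one task of target and has
\[
\sum_tc_{w_t}\le T\sum_w\alpha_wc_w
\le T\Big(2\sum_{a\notin F}\sigma_a^2+50\sum_{a\in F}\frac{\sigma_a^2}{B_a}\Big)
\le50\,T\sum_a\frac{\sigma_a^2}{B_a}.
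\]
Here we used $\alpha_F(1-\alpha_F)=\sum_{a\notin F}\alpha_F\alpha_a\le\sum_{a\notin F}\sigma_a^2$, and $B_a<10$ outside $F$.

\smallskip\noindent
\emph{Step 2 (prices).}
On the rounds given to $F$, run tiered prices inside $F$ with capacities $\alpha_a/\alpha_F$ and $b_a=B_a/10$. In a block of size one, the agent is available at inner price $0$. In round $t$, let $\cA_t$ be the agents available inside $w_t$. Give the agents of $w_t$ their inner prices and all others the price $1$, and then subtract $1-\alpha_{w_t}$ from every price.

The inner prices have nonpositive average and nonpositive minimum, so (P1) and (P2) hold. Agents outside $F$ deviate by at most $1$. Agents in $F$ deviate by at most $(8b_a+1)+1\le B_a$. Finally, $(\alpha_a/\alpha_F)(1-\alpha_a/\alpha_F)\le\sigma_a^2/\alpha_F$, so Lemma~\ref{lem:tier} bounds the overhead by $\sum_tc_{w_t}$. There are fewer than $2A$ members in total, so one pass over the teams computes all prices. \qed

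\subsection{Lower Bound}

Run any policy that obeys $\cS_B$ on the specialist instance, and fix $a$. Put $\xi_t=\one\{x_t=a\}-\alpha_a$ and $e_{t,a}=\one\{a_t=a\}-\one\{x_t=a\}$. Then
\[
(z_{t-1,a}+\xi_t)^2=(z_{t,a}-e_{t,a})^2\le z_{t,a}^2+(2B_a+1)|e_{t,a}| .
\]
The left side has mean $\E z_{t-1,a}^2+\sigma_a^2$. Summing over $t$ gives $\E\sum_t|e_{t,a}|\ge[\sigma_a^2T-B_a^2]_+/(2B_a+1)$. Since $\sum_a|e_{t,a}|=2\cdot\one\{a_t\ne x_t\}$, summing over $a$ completes the proof of Theorem~\ref{thm:tol}. \qed

\section{Two Agents, Equal Capacities, and the Queue Policy}\label{app:special}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\emph{(a)} The lower bound follows from Theorem~\ref{thm:tol}. For the upper bound, write $z_t=z_{t,1}$. Selecting agent $a$ changes it by $\xi_a$, where $\xi_1=\alpha_2$ and $\xi_2=-\alpha_1$. Set $\lambda_{t,a}=z_{t-1}\xi_a/(B-1)$. Make agent $1$ unavailable when $z_{t-1}>B-1$, and agent $2$ unavailable when $z_{t-1}<1-B$. Then $|z_t|\le B$, and (P1) and (P2) hold. Since $\xi_a^2=\alpha_1\alpha_2+(\alpha_2-\alpha_1)\xi_a$,
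\[
2(B-1)\sum_t\lambda_{t,a_t}=z_T^2-(\alpha_2-\alpha_1)z_T-\alpha_1\alpha_2T\ge-\tfrac14-\alpha_1\alpha_2T .
\]

\emph{(b)} Now let $z_t=(z_{t,a})_a$. Every schedule satisfies
\begin{equation}\label{eq:square}
\|z_T\|_2^2=2\sum_tz_{t-1,a_t}+(1-1/A)T .
\end{equation}
Set $\lambda_{t,a}=z_{t-1,a}/D$, and make an agent unavailable when its count is $D$ above the minimum. This is a price system, and \eqref{eq:square} gives the stated overhead. Conversely, a policy that obeys $\cS$ on the specialist instance has $z_{t-1,a_t}\ge z_{t-1,x_t}-D\one\{a_t\ne x_t\}$ and $\E z_{t-1,x_t}=0$. The entries of $z_T$ have mean zero and range at most $D$, so $\|z_T\|_2^2\le AD^2/4$. Taking expectations in \eqref{eq:square} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:queue}]
\emph{Step 1 (the tolerance forces a large $\eta$).}
Take $\mu_A\equiv0$ and $\mu_a\equiv1$ for $a<A$. Let $n$ rounds pass before agent $A$ is first selected, so $n/A\le B$. During these rounds the policy picks a shortest of the first $A-1$ queues, so those queues stay within $1$ of each other. At the last time up to $n$ when one of them is zero, their sum is thus at most $A-1$. Afterwards none of them is truncated, and their sum grows by $1/A$ per round. Agent $A$ is selected only when all of them have reached $1/\eta$. Hence $(A-1)/\eta\le A-1+B$.

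\smallskip\noindent
\emph{Step 2 (a large $\eta$ forces regret).}
A selected queue is within $1/\eta$ of the shortest, and $q\mapsto[q-1/A]_+$ is monotone and $1$-Lipschitz. So on any instance the queues have range at most $D:=1+1/\eta\le2+B/(A-1)$. Let $\bar Q$ be the queue vector minus its mean. Before truncation, a round adds $2\bar Q_{a_t}+1-1/A$ to $\|\bar Q\|_2^2$. On the specialist instance, this has expectation at least $1-1/A-2D\Pr(a_t\ne x_t)$.

The total mass added by truncation equals the final sum of the queues. Every queue is at most $C_\eta$ at all times \citep[Appendix~G]{wu2026}. Truncation therefore changes $\|\bar Q\|_2^2$ by a total amount that is bounded uniformly in $T$. It follows that $(1-1/A)T\le2DR_T+O(1)$.
\end{proof}

\section{Regret Upper Bound with Learning}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Only available agents are selected, so the policy obeys $\cS$. Condition on $\theta^\star$.

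\smallskip\noindent
\emph{The case $k=1$.}
Theorem~\ref{thm:exact}(a), applied to the rewards $\one\{a=1\}$, gives $\E N_{T,1}\ge\alpha_1T-v$. Also $\mu^\star\le\E\mu_1(x)+1-\alpha_1$ and $\mu_{a_t}(x_t)\ge\mu_1(x_t)-\one\{a_t\ne1\}$. Hence $R_T\le v+2(1-\alpha_1)T=v+2L_T(H)$.

\smallskip\noindent
\emph{Reduction for $k\ge2$.}
Replacing $\mu$ by $\mu'\le\mu$ lowers the benchmark by at most $\sum_{a>k}\alpha_a$. Writing $\tilde R'_T$ for the penalized regret under $\mu'$, Theorem~\ref{thm:exact}(a) gives
\[
R_T\le T\sum_{a>k}\alpha_a+v+\tilde R'_T .
\]

\smallskip\noindent
\emph{Estimation.}
Let $e_{t,a}=\mu'_a(x_t;\theta^\star)-\hat\mu_{t,a}$. For $r\in[0,1]$, the map $y\mapsto\exp(-(y-r)^2/2)$ is concave on $[0,1]$. Apply Jensen's inequality in each round and telescope the total weight to obtain
\[
\sum_t(\hat\mu_{t,a_t}-r'_t)^2\le\sum_t\big(\mu'_{a_t}(x_t;\theta^\star)-r'_t\big)^2+2\log\frac1{\pi(\theta^\star)} .
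\]
Taking expectations gives $\E\sum_te_{t,a_t}^2\le2\log(1/\pi(\theta^\star))$.

\smallskip\noindent
\emph{Exploration.}
Fix a round and drop the index $t$. Some candidate $b$ maximizes $\mu'_a-\lambda_a$ over all agents. The selection probabilities $p_a$ satisfy $p_{\hat a}\ge1/K$, so $1/p_b\le K+\gamma\Delta_b$. The conditional penalized regret of the round is
\[
\sum_ap_a\Delta_a+(e_b-\Delta_b)-\sum_ap_ae_a .
\]
The first term is at most $(K-1)/\gamma$. Since $e_b\le\frac\gamma4p_be_b^2+\frac1{\gamma p_b}$, the second is at most $\frac\gamma4p_be_b^2+K/\gamma$. The third is at most $\frac\gamma4\sum_ap_ae_a^2+1/\gamma$. Summing over rounds,
\[
\tilde R'_T\le\frac{2KT}\gamma+\gamma\log\frac1{\pi(\theta^\star)} .
\]
The logarithm has prior mean at most $H$, and it is at most $H$ pointwise if $\pi$ is uniform. The bound becomes $2\sqrt{2(k+1)TH}\le5\sqrt{(k-1)TH}$.
\end{proof}

\section{Regret Lower Bound with Learning}\label{app:lower}

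Define $f(s)=\sum_{a\ge2}\min\{\alpha_a,s\}$. We build instances in which information can be gained only at a rate of about $s$ per unit of regret.

\subsection{A Family of Hard Instances}

\begin{lemma}\label{lem:hard}
Let $s\in(0,1]$, let $\beta=\max\{\alpha_A,s\}$, and let $M\ge(15/\beta)^8$ be an integer. There is an instance with binary rewards and a uniform prior on $M$ models on which every policy has
\[
R_T\ge\frac1{688}\min\Big\{Tf(s),\ \frac{\log M}{s}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (the instance).}
A context is a vector $x=(x^1,\dots,x^M)\in[A]^M$ with independent coordinates of law $\alpha$. Let $\bar\alpha_a=\max\{\alpha_a,s\}\ge\beta$. Put $\epsilon_1=0$, and $\epsilon_a=s/(12\bar\alpha_a)$ for $a\ge2$. Under model $j$, rewards are Bernoulli with mean
\[
\mu_a(x;j)=\tfrac12+\epsilon_a\big(4\cdot\one\{x^j=a\}-3\big)\in\big[\tfrac14,\tfrac7{12}\big].
\]
Agent $x^j$ is best in every context, and selecting it meets the capacities. So $\mu^\star=\frac12+g$, where $g=\sum_a\alpha_a\epsilon_a=f(s)/12$. Moreover $R_T=\E\sum_t\ell_t$, where $\ell_t=\max_a\mu_a(x_t;\theta^\star)-\mu_{a_t}(x_t;\theta^\star)\ge0$.

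By averaging over its random seed, we may assume that the policy is deterministic. Let $q_t$ be the posterior after $t$ rounds. Let $\nu$ be the first $t\le T$ with $\|q_t\|_2^2>\beta/16$, or $T$ if there is none. Define
\[
G_t=\sum_{u\le t}(g+\epsilon_{a_u}).
\]
In Steps 2--4 we condition on $\cF_{t-1}$, on the event $t\le\nu$, and write $q=q_{t-1}$. Thus $\|q\|_2^2\le\beta/16$. Let $Y_{j,a}=\one\{x_t^j=a\}$ and $p_a=\sum_jq_jY_{j,a}$. Independence of the coordinates gives
\begin{equation}\label{eq:var}
\E(p_a-\alpha_a)^2\le\alpha_a\|q\|_2^2\le\alpha_a\beta/16 .
\end{equation}

\smallskip\noindent
\emph{Step 2 (regret while the posterior is spread out).}
We have $\E\ell_t=g+\E[\epsilon_{a_t}(3-4p_{a_t})]$. For $a\ge2$, since $\alpha_a\le\frac12$,
\[
3-4p_a\ge1-4(p_a-\alpha_a)\ge\tfrac12-8(p_a-\alpha_a)^2 .
\]
Bound the squared term for $a_t$ by the sum over all agents and use \eqref{eq:var}. This gives $\E\ell_t\ge\frac12\E(g+\epsilon_{a_t})$. Since $\ell_t\ge0$ also after $\nu$, removing the conditioning yields
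\begin{equation}\label{eq:RG}
R_T\ge\tfrac12\E G_\nu .
\end{equation}

\smallskip\noindent
\emph{Step 3 (a truncated collision probability).}
A policy can test a single likely model directly, so we use a potential that is linear in large posterior weights. Let $\delta=\beta/\sqrt{10M}$ and
\[
\psi(y)=\int_0^y\min\{u/\delta,1\}\,du,\qquad \Psi_t=\sum_j\psi(q_{t,j}).
\]
On $[0,1]$ we have $y^2/2\le\psi(y)\le y^2/(2\delta)$. Write $\Psi=\Psi_{t-1}$, and set
\[
w_j=\frac{q_j^2}{2\delta}\one\{q_j\le3\delta\},\qquad W=\sum_jw_j,\qquad S_a=\sum_jw_jY_{j,a}.
\]
Then $w_j\le9\delta/2$ and $w_j\le2\psi(q_j)$, so $W\le2\Psi$.

Condition also on $x_t$, and let $a=a_t$. The reward is Bernoulli with mean $\bar\mu=\sum_jq_j\mu_a(x_t;j)\in[\frac14,\frac7{12}]$. By Bayes' rule $q_{t,j}=q_j\Lambda_j$, where $\Lambda_j\ge\frac13$ has conditional mean $1$ and conditional variance
\[
\frac{(\mu_a(x_t;j)-\bar\mu)^2}{\bar\mu(1-\bar\mu)}\le\frac{256}{3}\epsilon_a^2(Y_{j,a}-p_a)^2\le86\,\epsilon_a^2(Y_{j,a}+p_a^2).
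\]
If $q_j>3\delta$, both $q_j$ and $q_{t,j}$ lie where $\psi$ is affine, so $\psi(q_{t,j})$ has mean $\psi(q_j)$. For the other $j$ we use that $\psi'$ is $(1/\delta)$-Lipschitz. Together,
\begin{equation}\label{eq:step}
\E[\Psi_t\mid x_t]\le\Psi+86\,\epsilon_{a_t}^2\big(S_{a_t}+p_{a_t}^2W\big).
\end{equation}

\smallskip\noindent
\emph{Step 4 (allowing the action to depend on the context).}
For $a\ge2$, let
\[
D_a=\frac{(S_a-\alpha_aW)^2}{4\bar\alpha_aW}+2W(p_a-\alpha_a)^2,
\]
with $D_a=0$ if $W=0$. Apply $y\le b+y^2/(4b)$ with $y=S_a-\alpha_aW$ and $b=\bar\alpha_aW$, and note that $p_a^2\le\alpha_a+2(p_a-\alpha_a)^2$. This gives $S_a+p_a^2W\le3\bar\alpha_aW+D_a$. Since $\epsilon_a^2\bar\alpha_a=s\epsilon_a/12$ and $W\le2\Psi$, inequality \eqref{eq:step} becomes
\[
\E[\Psi_t\mid x_t]\le(1+43s\epsilon_{a_t})\Psi+\mathcal E,\qquad
\mathcal E=86\sum_{a\ge2}\epsilon_a^2D_a .
\]
The error $\mathcal E\ge0$ no longer depends on the action. We have $\E S_a=\alpha_aW$ and $\operatorname{Var}S_a\le\frac92\delta\alpha_aW$. With \eqref{eq:var} and $\sum_a\alpha_a\epsilon_a^2\le sg/(12\beta)$,
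\[
\E\,\mathcal E\le\frac{86sg}{12\beta}\Big(\frac{9\delta}{8\beta}+\frac{\beta\Psi}{4}\Big)\le2sg(\Psi+\zeta),
\qquad\text{where }\zeta=\frac{5\delta}{\beta^2}.
\]
Consequently
\[
\E\big[(\Psi_t+\zeta)e^{-43s\epsilon_{a_t}}\big]\le\Psi+\zeta+\E\,\mathcal E\le e^{43sg}(\Psi+\zeta).
\]
So $Z_t=(\Psi_t+\zeta)e^{-43sG_t}$, stopped at $\nu$, is a nonnegative supermartingale.

\smallskip\noindent
\emph{Step 5 (conclusion).}
Initially $Z_0\le\frac1{2M\delta}+\zeta=\frac{\sqrt{10}}{\beta\sqrt M}$. Consider the event that $\|q_\nu\|_2^2>\beta/16$ and $G_\nu\le(\log M)/(172s)$. On it, $Z_\nu\ge\frac\beta{32}M^{-1/4}$. By Markov's inequality, its probability is at most
\[
\frac{32\sqrt{10}}{\beta^2M^{1/4}}\le\frac{32\sqrt{10}}{225}<\frac12 .
\]
Outside this event, either $G_\nu>(\log M)/(172s)$, or $\nu=T$ and $G_\nu\ge Tf(s)/12$. The lemma follows from \eqref{eq:RG}.
\end{proof}

\subsection{Completing the Proofs}

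\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
The hypotheses give $H\ge\log2$. Let $M=\lceil e^{50H}\rceil$, so that $50H\le\log M\le51H$. Let $s$ be the largest number in $(0,1]$ with $sTf(s)\le\log M$. Since $f\le1$, we have $s\ge1/T$, and hence $1/\beta\le e^H$. As $15\le e^{4H}$, we get $(15/\beta)^8\le e^{40H}\le M$. Lemma~\ref{lem:hard} thus gives regret at least $Tf(s)/688$.

We claim that $L_T(H)\le2Tf(s)$. If $s=1$, take $k=1$ in \eqref{eq:L}. Otherwise $sTf(s)=\log M\ge H$. Let $k-1$ be the number of agents $a\ge2$ with $\alpha_a>s$, so that $f(s)=(k-1)s+\sum_{a>k}\alpha_a$. Then $T\sum_{a>k}\alpha_a\le Tf(s)$ and $(k-1)TH\le(k-1)sT^2f(s)\le(Tf(s))^2$, which proves the claim.

It remains to meet the entropy bound. Use these $M$ models with total prior probability $1/100$. Put the remaining probability on a model with all means equal to $\frac12$, under which every policy has regret zero. The entropy is at most $0.06+0.51H\le H$, and every policy has regret at least $L_T(H)/137600$.
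\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Write $L=L_T(H)$. The specialist instance has entropy zero, so Theorems~\ref{thm:exact} and~\ref{thm:learn} give
\[
\max\{V(\cS),cL\}\le\mathfrak R_T(\cS,H)\le V(\cS)+5L .
\]
This is the first claim. The upper bound for $\cS_B$ follows from Theorem~\ref{thm:tol}. For the lower bound, write $\sigma_a^2T=[\sigma_a^2T-B_a^2]_++\min\{\sigma_a^2T,B_a^2\}$. Since $B_a\ge1$, the same theorem gives
\[
T\sum_a\frac{\sigma_a^2}{B_a}\le6V(\cS_B)+\sum_a\min\{\sigma_a^2T,\sigma_a\sqrt T\}.
\]
The last sum is at most $T\sum_a\sigma_a^2\le2T\sum_{a>1}\alpha_a$. For each $k\ge2$, the Cauchy--Schwarz inequality also bounds it by $\sqrt{kT}+T\sum_{a>k}\alpha_a$, and $k\le4(k-1)H$. So the sum is at most $2L$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abe and Long(1999)]{abe1999}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

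\bibitem[Agarwal et~al.(2012)]{agarwal2012}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire. Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Alaei(2014)]{alaei2014}
S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43, 2014.

\bibitem[Aurenhammer et~al.(1998)]{aurenhammer1998}
F.~Aurenhammer, F.~Hoffmann, and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.

\bibitem[Ben~Yahmed(2026)]{benyahmed2026}
A.~Ben~Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

\bibitem[Bennett and Zhang(1997)]{bennett1997}
J.~C.~R. Bennett and H.~Zhang. Hierarchical packet fair queueing algorithms. \emph{IEEE/ACM Transactions on Networking}, 5, 1997.

\bibitem[Chase et~al.(2025)]{chase2025}
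Z.~Chase, S.~Ito, and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

\bibitem[Cover(1965)]{cover1965}
T.~M. Cover. Behavior of sequential predictors of binary sequences. In \emph{Fourth Prague Conference on Information Theory}, 1965.

\bibitem[Foster and Rakhlin(2020)]{foster2020}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[G\"olz et~al.(2022)]{golz2022}
P.~G\"olz, D.~Peters, and A.~D. Procaccia. In this apportionment lottery, the house always wins. In \emph{ACM EC}, 2022.

\bibitem[Guo et~al.(2025)]{guo2025}
H.~Guo, L.~Zu, and X.~Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. In \emph{ICML}, 2025.

\bibitem[Huang and Neely(2011)]{huang2011}
L.~Huang and M.~J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. \emph{IEEE Transactions on Automatic Control}, 56, 2011.

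\bibitem[Ito(2024)]{ito2024}
S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In \emph{NeurIPS}, 2024.

\bibitem[Jackson and Sonnenschein(2007)]{jackson2007}
M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

\bibitem[Kanoria and Qian(2024)]{kanoria2024}
Y.~Kanoria and P.~Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. \emph{Management Science}, 70, 2024.

\bibitem[Neely(2010)]{neely2010}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem[Ramabhadran and Pasquale(2003)]{ramabhadran2003}
S.~Ramabhadran and J.~Pasquale. Stratified round robin: A low complexity packet scheduler with bandwidth fairness and bounded delay. In \emph{SIGCOMM}, 2003.

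\bibitem[Seldin and Lugosi(2016)]{seldin2016}
Y.~Seldin and G.~Lugosi. A lower bound for multi-armed bandits with expert advice. In \emph{EWRL}, 2016.

\bibitem[Slivkins et~al.(2024)]{slivkins2024}
A.~Slivkins, X.~Zhou, K.~A. Sankararaman, and D.~J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. \emph{JMLR}, 25(394), 2024.

\bibitem[Soares and Wu(1983)]{soares1983}
J.~F. Soares and C.~F.~J. Wu. Some restricted randomization rules in sequential designs. \emph{Communications in Statistics: Theory and Methods}, 12, 1983.

\bibitem[Supittayapornpong and Neely(2015)]{supit2015}
S.~Supittayapornpong and M.~J. Neely. Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. arXiv:1501.03457, 2015.

\bibitem[Tijdeman(1980)]{tijdeman1980}
R.~Tijdeman. The chairman assignment problem. \emph{Discrete Mathematics}, 32, 1980.

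\bibitem[Wu et~al.(2026)]{wu2026}
S.~Wu, S.~Kher, and P.~Smyth. Learning to assign prediction tasks to agents with capacity constraints. arXiv:2605.27999, 2026.
\end{thebibliography}

\end{document}
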